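# A simultaneous oracle property for the Cox model with the heredity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle property of a heredity-constrained adaptive Lasso in the Cox model is known for a fixed number of contrasts when the number of covariates is $p=o(n^{1/5})$. We establish a normal approximation for all $d$ active coefficients at once, uniformly over convex sets. We assume bounded moments of all orders for the relative risk, the covariates and the normalized linear combinations of active terms. We also assume nondegenerate information and a smoothness condition that independent censoring satisfies. After a deterministic shift or a half-sample jackknife, the approximation error for the Cox fit on the true model is at most $d^{3/4}n^{-1/2+\epsilon}$, for every $\epsilon>0$. A model with all pairwise interactions shows that this rate is optimal up to the factor $n^{\epsilon}$. Under signal and tuning conditions, a local minimizer of the penalized criterion selects the true model and inherits the approximation for $d\le n^{2/3-\epsilon}$, with $p$ any power of $n$. In particular, all interactions may be active when $p\le n^{1/3-\epsilon}$.

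*Keywords:* Berry–Esseen bound; Jackknife; Oracle property; Penalized partial likelihood; Variable selection

## 1. Introduction

In the Cox model with pairwise interactions, a subject with covariates $X=(X_1,\dots,X_p)$ has hazard $h_0(t)\exp\{g(X)\}$, where

$$g(X)=\sum_{j}\beta_jX_j+\sum_{j<k}\alpha_{jk}X_jX_k. \tag{1}$$

Strong heredity allows $\alpha_{jk}\ne0$ only when $\beta_j\beta_k\neq0$. Following Choi et al. (2010), Wang et al. (2014) enforced it by writing $\alpha_{jk}=\gamma_{jk}\beta_j\beta_k$ and placing adaptive Lasso penalties on $\beta$ and $\gamma$. Their Theorem 2 states that, for $p=o(n^{1/5})$, a local minimizer is sparse and any *fixed number* of standardized contrasts of its active part is asymptotically normal. Such a statement does not cover a joint confidence region for a growing family of interactions, or a test based on the spectrum of the interaction matrix.

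Other work on high-dimensional Cox models gives selection consistency, error bounds and normality of finitely many contrasts (Bradic et al., 2011; Huang et al., 2013; Xia et al., 2023). For a scalar functional of a $d$-dimensional Z-estimator, Lin et al. (2024) showed that the jackknife gives normal limits when $n$ dominates $d^{3/2}$.

Approximating an entire vector uniformly over convex sets is more demanding. For sums of independent vectors, Bentkus (2003) obtained an error of order $d^{7/4}/\sqrt n$. Zhilova (2026) showed that the sharp worst-case order under coordinatewise fourth moments is $d/\sqrt n$. For smooth M-estimators, Shao and Zhang (2022) obtained $d^{9/4}/\sqrt n$; see also Cai et al. (2026). For generalized linear models, Choudhury and Das (2026) reached $d=o(n^{2/5})$.

We prove the rate $d^{3/4}/\sqrt n$, up to a factor $n^{\epsilon}$, for the recentered Cox estimator, together with a matching lower bound. The range $d\le n^{2/3-\epsilon}$ extends beyond $d=\sqrt n$, past which the remainder in the usual linearization is no longer small. The covariates may be discrete, and no third moment is required to vanish. The gain over the worst case for sums comes from moment bounds in every direction and from the continuity of failure times. We then deduce an oracle property for the whole active vector under the heredity constraint. Our assumptions, listed in Appendix 1, include moments of all orders and a smoothness condition on censoring, and are not implied by those of Wang et al. (2014).

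Two ideas in the proofs come from earlier work. Splitting off a smooth component, integrating by parts and applying Lindeberg's method is the approach of Bally and Caramellino (2019) to polynomials of independent variables; see also Nourdin and Poly (2015). We develop a version whose constants do not depend on $d$. Our lower bound uses the triangle statistic that separates Wishart from Gaussian matrices (Bubeck et al., 2016).

## 2. Penalized partial likelihood and a jackknife refit

We observe $n$ independent and identically distributed subjects, with $n$ even, up to a time $\tau$. The failure time $T$ and censoring time $C$ are independent given $X$. Put $\widetilde T=\min(T,C,\tau)$ and $Y(t)=I(\widetilde T\ge t)$, and let $N(t)$ count an observed failure. With $\theta=(\beta,\gamma)$ and log partial likelihood $l_n(\theta)$, the criterion of Wang et al. (2014) is

$$Q_n(\theta)=-l_n(\theta)+n\sum_j\lambda_j|\beta_j|+n\sum_{j<k}\lambda_{jk}|\gamma_{jk}|.$$

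The weights are nonnegative and may depend on the data. Given initial estimates $\tilde\beta,\tilde\alpha$, those authors take

$$\lambda_j=\lambda/|\tilde\beta_j|,\qquad \lambda_{jk}=\lambda|\tilde\beta_j\tilde\beta_k/\tilde\alpha_{jk}|, \tag{2}$$

where we use one tuning parameter for both penalties. We also consider truncated weights, in the spirit of Zou and Li (2008):

$$\lambda_j=\lambda I(|\tilde\beta_j|\le\lambda),\qquad \lambda_{jk}=\lambda I(|\tilde\alpha_{jk}|\le\lambda). \tag{3}$$

For a given set of terms, let $\eta$ collect their coefficients in (1). Let $\hat\eta^{\rm all}$, $\hat\eta^{(1)}$ and $\hat\eta^{(2)}$ be the unpenalized Cox fits on the whole sample and on its two halves. The half-sample jackknife of Quenouille (1949) is

$$\check\eta=2\hat\eta^{\rm all}-\tfrac12\{\hat\eta^{(1)}+\hat\eta^{(2)}\}. \tag{4}$$

An estimator is defined arbitrarily on the event that it does not exist.

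## 3. Theoretical properties of the estimators

The true model obeys strong heredity and may change with $n$. Let $\mathcal V$ and $\mathcal E$ index its active main effects and interactions, and let $d=|\mathcal V|+|\mathcal E|$. The active coefficients are denoted by $\eta$ in the $(\beta,\alpha)$ parameterization and by $\theta_a$ in the $(\beta,\gamma)$ parameterization. Their true values are $\eta_0$ and $\theta_{a0}$. The corresponding information matrices are $\Sigma$ and $\mathcal I=J^T\Sigma J$, where $J=\partial\eta/\partial\theta_a$ at the truth.

For a random vector $W\in\mathbb R^d$ and $G\sim N(0,I_d)$, define

$$\mathrm d_c(W)=\sup_{B\ \rm convex}|\Pr(W\in B)-\Pr(G\in B)|,\qquad \delta_n=\frac{d^{3/4}}{\sqrt n}.$$

Let $\hat\eta^o$ and $\check\eta^o$ be the Cox fit and the jackknife (4) on the true model. The deterministic vector $b_n$ is given in (A.5) and satisfies $|b_n|=O(d/\sqrt n)$.

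**Theorem 1.** *Assume Conditions 1–3 in Appendix 1. Let $W$ be either*

$$\sqrt n\,\Sigma^{1/2}(\hat\eta^o-\eta_0)-b_n\qquad\text{or}\qquad\sqrt n\,\Sigma^{1/2}(\check\eta^o-\eta_0).$$

*For every $\epsilon>0$ and all large $n$:*

(i) *(Coupling) $W$ and $G$ can be coupled so that $\Pr(|W-G|>n^\epsilon\sqrt{d/n})\le n^\epsilon\delta_n$.*

(ii) *(Berry–Esseen bound) $\mathrm d_c(W)\le n^\epsilon\delta_n$.*

Part (i) controls every Borel set up to a small enlargement. Some enlargement is unavoidable, because $W$ has a discrete law when the covariates are discrete.

For the penalized estimator, put $\upsilon_n=n^{-1/2}+d/n$. The size of the penalty on the active terms is measured by

$$\xi_n^2=\sum_{j\in\mathcal V}\Big(\lambda_j+\sum_{k:\,jk\in\mathcal E}\lambda_{jk}\frac{|\gamma_{0jk}|}{|\beta_{0j}|}\Big)^2+\sum_{jk\in\mathcal E}\frac{\lambda_{jk}^2}{\beta_{0j}^2\beta_{0k}^2}.$$

Let $\zeta_n$ be the minimum of the $\lambda_j$ with $j\notin\mathcal V$ and the $\lambda_{jk}/|\beta_{0j}\beta_{0k}|$ with $j,k\in\mathcal V$ and $jk\notin\mathcal E$. The curvature of the reparameterization is measured by

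$$\kappa_n^2=\frac1n\sum_{jk\in\mathcal E}\big\{\beta_{0j}^{-2}+\beta_{0k}^{-2}+\alpha_{0jk}^2(\beta_{0j}^{-4}+\beta_{0k}^{-4})\big\}.$$

**Theorem 2.** *Assume Conditions 1–3 and the signal and tuning Condition 4. Suppose that $p\le n^K$ and $d\le n^{2/3-\epsilon}$ for fixed $K,\epsilon>0$. With probability tending to one, $Q_n$ has a local minimizer $\hat\theta$ with the following properties.*

(i) *(Sparsity) The nonzero coordinates of $\hat\theta$ are exactly those in $\mathcal V\cup\mathcal E$.*

(ii) *(Simultaneous normality) The corresponding $\hat\eta$ and the jackknife refit $\check\eta$ on the selected model satisfy*

$$\mathrm d_c\{\sqrt n\,\Sigma^{1/2}(\hat\eta-\eta_0)-b_n\}\to0,\qquad \mathrm d_c\{\sqrt n\,\Sigma^{1/2}(\check\eta-\eta_0)\}\to0.$$

(iii) *(Heredity parameterization) Suppose that $\kappa_n\to0$, and let $\check\theta_a$ correspond to $\check\eta$. Then $\mathrm d_c\{\sqrt n\,\mathcal I^{1/2}(\check\theta_a-\theta_{a0})\}\to0$. The same holds for $\hat\theta_a$ if $|b_n|\to0$, and hence whenever $d=o(\sqrt n)$.*

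Linear preimages of convex sets are convex, so part (iii) contains the fixed-dimensional conclusion of Wang et al. (2014). It also allows their contrast matrix to have any number of rows, up to the full identity. The next result gives explicit tuning.

**Corollary 1.** *Suppose that Conditions 1–3 hold for the model containing all $p(p+1)/2$ terms, and take its Cox fit as the initial estimate. Suppose that the nonzero coefficients satisfy $|\beta_{0j}|\ge p^{-1/2}/\log n$ and $|\alpha_{0jk}|\ge p^{-1}/\log n$. Then the hypotheses of Theorem 2, including $\kappa_n\to0$, hold in each of these cases:*

(a) *$p\le n^{1/3-\epsilon}$, with weights (3) and $\lambda=n^{-1/3}$;*

(b) *$p\le n^{1/4-\epsilon}$, with the original weights (2) and $\lambda=n^{\epsilon-1}$. In this case $|b_n|\to0$, so no refit is needed.*

Finally, the rate in Theorem 1 cannot be improved by any power of $n$, even by changing the covariance of the approximating law.

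**Theorem 3.** *Let $X_1,\dots,X_p$ be independent uniform signs, and let all terms in (1) be active, with $|\eta_0|\to0$. Suppose that $\int_0^\tau h_0=1$, that there is no censoring before $\tau$, and that $n^c\le d\le n^{2/3-c}$ for some $c>0$. Then Conditions 1–3 hold. For either choice of $W$ in Theorem 1, every $\epsilon>0$ and all large $n$,*

$$\sup_{B\ \rm convex}|\Pr(W\in B)-\mu(B)|\ge n^{-\epsilon}\delta_n$$

*for every probability measure $\mu$ that is symmetric about the origin.*

## 4. Computational algorithm

In the setting of Corollary 1(a), the following steps give the estimators of Theorem 2 with probability tending to one.

*Step 1.* Fit the Cox model containing all terms, and compute the weights (3).

*Step 2.* Fit the Cox model containing only the terms with zero weight. This gives $\hat\eta$.

*Step 3.* Repeat that fit on each half of the sample, and form (4).

*Step 4.* Convert to $\theta_a$ through $\gamma_{jk}=\alpha_{jk}/(\beta_j\beta_k)$.

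For general weights, Theorem 2 concerns one local minimizer. It does not assert that coordinate descent finds that minimizer.

## 5. Discussion

When all interactions are active, $\delta_n$ is of order $(p^3/n)^{1/2}$. The same ratio governs the passage from Wishart to Gaussian matrices (Jiang and Li, 2015; Bubeck et al., 2016). This reflects the fact that the interaction score is essentially a weighted sum of the matrices $X_iX_i^T$.

The penalized estimator may be replaced by any consistent selection procedure followed by (4), because Theorem 1 involves only the active terms. We have not removed the factors $n^\epsilon$ or Condition 3. We also make no claim for $d\ge n^{2/3}$, or for standardization by an estimated information matrix.

## Appendix 1: Regularity conditions

Let $\Lambda_0$ be the cumulative baseline hazard, with $0<\Lambda_0(\tau)<\infty$. The time change $t\mapsto\Lambda_0(t)/\Lambda_0(\tau)$ almost surely preserves the partial likelihood, and we use this scale throughout. Thus $\tau=1$, and the hazard is $r=\Lambda_0(\tau)e^{g(X)}$, constant in time.

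Put $w(t)=rY(t)$ and $a_0(t)=Ew(t)$. Let $Z^\circ$ be the vector of active terms, and define

$$\Sigma=\int_0^1E\big[w(t)\{Z^\circ-e^\circ(t)\}^{\otimes2}\big]dt,\qquad e^\circ(t)=E\{w(t)Z^\circ\}/a_0(t).$$

We write $\|\cdot\|_k$ for the $L^k$ norm. The constants below do not depend on $n$.

1. For every $k$ there is $K_k$ such that, for large $n$, the quantities $\|r\|_k$, $\max_j\|X_j\|_k$ and $\sup_{|v|=1}\|v^T(Z^\circ-EZ^\circ)\|_k$ are at most $K_k$.

2. For some $c_0\in(0,1)$, we have $a_0(1)\ge c_0$ and $\lambda_{\min}(\Sigma)\ge c_0$.

3. The ratio $\pi(t,X)=\Pr(C\ge t\mid X)/\Pr(C\ge t)$ is infinitely differentiable in $t\in[0,c_0]$. Each derivative is bounded uniformly in $t$, $X$ and $n$.

4. For some $c>0$, we have $\min_j|\eta_{0j}|\ge n^c\upsilon_n$, $\Pr(\zeta_n\ge n^c\upsilon_n)\to1$ and $\sqrt n\,\xi_n=o_p(1)$. In addition, one of the following holds:
   - (a) $\sqrt n\,\xi_n=o_p(d^{-1/4})$;
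   - (b) $\min_j|\eta_{0j}|\ge n^cd^{1/4}\upsilon_n$, and the active weights equal deterministic numbers up to relative errors that are uniformly $o_p(d^{-1/4})$.

Condition 1 holds, for example, when the covariates are independent, centered and uniformly sub-Gaussian and $r$ is bounded. Condition 3 holds for any censoring law that does not depend on $X$. It also holds if nobody is censored during an initial interval.

## Appendix 2: Proof of Theorem 1

The theorem is trivial when $\delta_n>n^{-\epsilon}$. We therefore assume that $\delta_n\le n^{-\epsilon_0}$ for a fixed $\epsilon_0>0$. With $\rho=\sqrt{d/n}$, this gives

$$\rho\le\min(\delta_n,n^{-1/6}),\qquad \rho^3=n^{-1/2}\delta_n^2,\qquad \sqrt d\,\rho^2=\delta_n^2.$$

### Notation and basic estimates

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a random tensor, $\|\cdot\|_k$ is the $L^k$ norm of its Frobenius norm. The symbol $\lesssim$ hides constants that do not depend on $n$ or $d$.

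We write $A\prec a$, or $A=O_\prec(a)$, if for all $\epsilon,K>0$ we have $\Pr(|A|>n^\epsilon a)\le n^{-K}$ for large $n$. This is understood uniformly in suppressed indices, with the operator norm for matrices. Suppose that all $L^k$ norms of $A$ are bounded by a fixed power of $n$, and that $a$ is at least a fixed negative power of $n$. Then $A\prec a$ is equivalent to $\|A\|_k\lesssim n^\epsilon a$ for all $k$ and $\epsilon$.

Standardize by setting $Z=\Sigma^{-1/2}(Z^\circ-EZ^\circ)$ and $u=\Sigma^{1/2}(\eta-\eta_0)$. Define

$$e(t)=E\{w(t)Z\}/a_0(t),\qquad D(t)=Z-e(t),\qquad a_2(t)=E\{wDD^T\},$$

$$\psi=\int D\,(dN-w\,dt),\qquad H=\int wDD^Tdt,\qquad \mathcal T[x,y]=E\int wD(D^Tx)(D^Ty)\,dt.$$

Integrals are over $[0,1]$, and $\mathcal T[x]$ is the matrix of $y\mapsto\mathcal T[x,y]$. We have $E\psi=0$, $E\psi\psi^T=EH=I$, $|e|\lesssim1$ and $\|\mathcal T[x]\|\lesssim|x|$.

Call a function $a$ of one subject's data *regular* if $\sup_{|v|=1}\|v^Ta\|_k\lesssim1$ for every $k$. The vectors $Z$, $D(t)$, $w(t)D(t)$ and $\psi$ are regular. If $a$ is regular and $y$ is independent of $a$, then

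$$\|a\|_k\lesssim\sqrt d,\qquad \|a^Ty\|_k\lesssim\|y\|_k. \tag{A.1}$$

For regular $a_i,b_i$ from independent subjects,

$$\Big\|n^{-1}\sum_i(a_ib_i^T-Ea_ib_i^T)\Big\|\prec\rho. \tag{A.2}$$

Indeed, each summand has norm $O_\prec(d)$ and matrix variance $O(d)$, so (A.2) follows from truncation and the matrix Bernstein inequality (Tropp, 2012). It also holds when $b_i$ is a scalar. It holds uniformly in $t$ when the summands carry a factor $Y_i(t)$: symmetrize, order the subjects by $\widetilde T_i$, and apply Lévy's maximal inequality.

Put $A_k(t)=n^{-1}\sum_iw_i(t)D_i(t)^{\otimes k}$. These facts and their scalar version give

$$\sup_t|A_0-a_0|\prec n^{-1/2},\qquad \sup_t(|A_1|+\|A_2-a_2\|)\prec\rho. \tag{A.3}$$

A superscript $(i)$ means that subject $i$ is deleted while the divisor $n$ is kept. For a scalar statistic $F$ and $k\ge2$, Burkholder's inequality gives

$$\|F-EF\|_k\lesssim\sqrt n\,\max_i\|F-F^{(i)}\|_k. \tag{A.4}$$

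Finally, define

$$\chi_{ij}=-(H_i-I)\psi_j-(H_j-I)\psi_i-\mathcal T[\psi_i,\psi_j],\qquad b_n=\frac{E\chi_{11}}{2\sqrt n}. \tag{A.5}$$

For $i\ne j$, the kernel $\chi_{ij}$ has mean zero given either subject. The vector $\chi_{11}/d$ is regular, so $|b_n|\lesssim d/\sqrt n$.

### A third-order expansion

Let $\bar N=n^{-1}\sum_iN_i$ and $A(u,t)=n^{-1}\sum_iw_i(t)e^{u^TD_i(t)}$. Up to a constant, $-l_n/n$ on the true model equals

$$L(u)=-n^{-1}\sum_i\int u^TD_i\,dN_i+\int\log A(u,t)\,d\bar N(t).$$

Put

$$u_1=n^{-1}\sum_i\psi_i,\qquad \Delta=n^{-1}\sum_i(H_i-I),\qquad u_2=-\Delta u_1-\tfrac12\mathcal T[u_1,u_1],$$

and let $\bar u=u_1+u_2$. Then $u_1\prec\rho$, $\Delta\prec\rho$ and $u_2\prec\rho^2$. Let $\mathcal B$ be the convex hull of the origin and the ball of radius $2n^{-1/2}$ about $\bar u$.

**Lemma 1.** *Uniformly on $\mathcal B$, $\nabla^2L=I+O_\prec(\rho)$. The minimizer of $L$ satisfies*

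$$\hat u=u_1+u_2+u_3+O_\prec(\rho n^{-1/2}),$$

*where $u_3$ is given in (A.8) and $u_3\prec\rho^3$.*

*Proof. Step 1: the Hessian.* By (A.1),

$$Z_i^Tu_1=Z_i^Tu_1^{(i)}+Z_i^T\psi_i/n\prec\rho.$$

Also $u_2-u_2^{(i)}\prec d\rho/n=\rho^3$, so $Z_i^Tu_2\prec\rho^2+\sqrt d\rho^3\lesssim\rho$. Since $|Z_i|\prec\sqrt d$, it follows that

$$\sup_{u\in\mathcal B}\Big(|u|+\max_i\sup_t|u^TD_i(t)|\Big)\prec\rho.$$

For any scalars $s_i$, the Cauchy–Schwarz inequality gives

$$\Big|n^{-1}\sum_is_iw_iD_i\Big|\le(A_0\|A_2\|)^{1/2}\max_i|s_i|.$$

Hence, uniformly in $t$ and $u\in\mathcal B$,

$$\nabla A=A_1+A_2u+\tfrac12A_3[u,u]+\tfrac16A_4[u,u,u]+O_\prec(\rho^4). \tag{A.6}$$

In the same way, $A=a_0+O_\prec(\rho)$, $\nabla A\prec\rho$ and $\nabla^2A=a_2+O_\prec(\rho)$. Thus $\nabla^2L=\int(a_2/a_0)\,d\bar N+O_\prec(\rho)$. The last integral is an average of bounded independent matrices with mean $I$, so the matrix Bernstein inequality proves the first assertion.

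*Step 2: replacing $d\bar N$ by $a_0\,dt$.* We claim that, for $u\in\mathcal B$,

$$\int\frac{\nabla A}{A}\,(d\bar N-a_0\,dt)\prec\rho n^{-1/2}. \tag{A.7}$$

At $u=0$ the integrand is $A_1/A_0$, which is predictable and uniformly $O_\prec(\rho)$. Its integral against $(A_0-a_0)dt$ has the required order by (A.3). So does its integral against the martingale $d\bar N-A_0\,dt$, by truncating the integrand and applying the Burkholder–Davis–Gundy inequality in Hilbert space.

For general $u$, the integrand changes by $\bar Z(u,t)-\bar Z(0,t)$, where

$$\bar Z(u,t)=\frac{n^{-1}\sum_iw_i(t)e^{u^TZ_i}Z_i}{n^{-1}\sum_iw_i(t)e^{u^TZ_i}}.$$

Use the norm given by the supremum plus the total variation in $t$. Uniformly in unit vectors $v$, the numerator and denominator of $v^T\bar Z$ have norm $O_\prec(1)$. Each differs from its value at $u=0$ by $O_\prec(\rho)$, and the denominator is bounded below. Therefore $v^T\{\bar Z(u,\cdot)-\bar Z(0,\cdot)\}$ has norm $O_\prec(\rho)$. Integration by parts and the bound $\sup_t|\bar N-E\bar N|\prec n^{-1/2}$ prove (A.7).

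*Step 3: the denominator.* Taylor expansion and (A.3) give

$$A(\bar u,t)=a_0(t)+F_t+O_\prec(n^{-1/2}),\qquad F_t=A_1^Tu_1+\tfrac12u_1^Ta_2u_1.$$

By (A.1), deleting one subject changes $F_t$ by $O_\prec(\rho/n)$. Hence (A.4) yields $\int|F_t-EF_t|\,dt\prec n^{-1/2}$.

On $\{Y(t)=1\}$, the part of $\psi$ accumulated before $t$ is $-r\int_0^tD(s)ds$, and the remaining part has conditional mean zero. Thus $EF_t=a_0(t)m(t)$, where

$$m(t)=\frac1{na_0(t)}E\Big[w(t)\Big\{\tfrac12|D(t)|^2-rD(t)^T\int_0^tD(s)\,ds\Big\}\Big]=O(\rho^2).$$

It follows that $a_0/A(\bar u,\cdot)=1-m+O_\prec(n^{-1/2})$ in $L^1(dt)$.

Put $\hat{\mathcal T}=\int A_3\,dt$. Combining the last estimate with (A.6) and (A.7) gives $\nabla L(\bar u)=-u_3+O_\prec(\rho n^{-1/2})$, where

$$\begin{aligned}u_3={}&-\Delta u_2-\tfrac12(\hat{\mathcal T}-\mathcal T)[u_1,u_1]-\hat{\mathcal T}[u_1+u_2/2,u_2]\\&-\tfrac16\int A_4[\bar u,\bar u,\bar u]\,dt+\int m\,(A_1+a_2\bar u)\,dt.\end{aligned}\tag{A.8}$$

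*Step 4: the size of $u_3$.* Step 1 shows that every term except the second is $O_\prec(\rho^3)$. For the second, fix $\epsilon>0$ and consider the empirical process indexed by

$$\int w\,(v^TD)\min\{(y^TD)^2,n^{2\epsilon}\}\,dt,\qquad |v|\le1,\quad|y|\le n^{\epsilon/2}.$$

After symmetrizing and conditioning on the data, each average is sub-Gaussian with variance proxy $O_\prec(n^{4\epsilon-1})$, uniformly in $(v,y)$, by (A.2). Its Lipschitz constant in $(v,y)$ is polynomial in $n$. A net of log-cardinality $O(d\log n)$ therefore bounds the supremum by $O_\prec(n^{2\epsilon}\rho)$.

Take $y=u_1/\rho$. By Step 1, the truncation is inactive in the sample, except with probability smaller than every power of $n$. By Condition 1, its effect on the expectation is also smaller than every power of $n$, uniformly in $(v,y)$. Since $\epsilon$ is arbitrary, $(\hat{\mathcal T}-\mathcal T)[u_1,u_1]\prec\rho^3$.

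Thus $\nabla L(\bar u)$ is smaller than $n^{-1/2}$ by a power of $n$. The Hessian bound and convexity place the unique minimizer in $\mathcal B$ and give the expansion. ∎

Let $G_1,\dots,G_n$ be auxiliary independent $N(0,I_d)$ vectors. The *basic variables* are the entries of $G_i$, $\psi_i$, $\int mw_iD_i\,dt$ and $\int w_iD_i^{\otimes k}dt$ for $k\le4$. A *polynomial statistic* is a tensor of bounded order whose entries are polynomials of bounded degree in the basic variables. Its coefficients must be deterministic and bounded by a fixed power of $n$.

We have $u_2=(2n^2)^{-1}\sum_{i,j}\chi_{ij}$. Since $\chi_{ii}/d$ is regular,

$$n^{-3/2}\sum_i(\chi_{ii}-E\chi_{ii})\prec\delta_n^2. \tag{A.9}$$

In the jackknife, all terms $\chi_{ij}$ with $i$ and $j$ in the same half cancel. Lemma 1 therefore gives, for either choice of $W$,

$$W=S+Q+R+O_\prec(\rho),\qquad S=n^{-1/2}\sum_i\psi_i,\qquad Q=n^{-3/2}\sum_{i<j}c_{ij}\chi_{ij}. \tag{A.10}$$

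Here $R$ is a polynomial statistic with $R\prec\delta_n^2$. For the Cox fit, $c_{ij}=1$. For the jackknife, $c_{ij}=2$ when $i$ and $j$ lie in different halves, and $c_{ij}=0$ otherwise. Both $Q$ and its full double sum are $O_\prec(d/\sqrt n)$, which need not be small.

### Integration by parts in the failure times

Throughout, $f:\mathbb R^d\to[0,1]$ is smooth, with $\|\nabla^kf\|_F\le\sqrt{k!}\,n^{2k}$. For deterministic $t_0,t_i,t_i^*\in[0,1]$, consider

$$F=n^{-1/2}\sum_i(t_i\psi_i+t_i^*G_i)+n^{-3/2}\sum_{i<j}t_it_jc_{ij}\chi_{ij}+t_0R. \tag{A.11}$$

**Lemma 2.** *Suppose that $t_i=1$ on a set $\mathcal J$ containing all but at most one subject of the second half. For a polynomial statistic $\Xi$ of order $k\le11$ and large $n$,*

$$|E\langle\nabla^kf(F),\Xi\rangle|\le n^{\epsilon_0/2}\|\Xi\|_2+n^{-3}.$$

*Proof. Step 1: uniform variables.* Put $\ell=n^{-\epsilon_0/100}$ and $\mathcal H=\{c_1\le r\le1/c_1\}$, for a small constant $c_1$ chosen below. Given $X$, the subdensity of an observed failure at time $t$ is $re^{-rt}\Pr(C\ge t)\pi(t,X)$. By Conditions 1–3, it is at least a constant $c_2>0$ on $\mathcal H$ for $t\le\ell$.

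Mark each subject of $\mathcal J$ who satisfies $\mathcal H$ and fails in $[0,\ell]$, with probability $c_2$ divided by this subdensity. Condition on the marks, all covariates, the data of the unmarked subjects and the $G_i$. The marked times are then $\ell(1+U_i)/2$, where the $U_i$ are independent and uniform on $[-1,1]$.

The factor $\Pr(C\ge t)$ cancels from $e$ and $m$. Conditions 1–3 thus show that both have bounded derivatives of all orders on $[0,c_0]$. The basic variables of a marked subject are therefore smooth functions of $U_i$.

Define $\mathsf DF$ to be the matrix with columns $(1-U_i^2)\partial F/\partial U_i$. Replace each basic variable by its Taylor polynomial of degree $K_1$ in the marked time. This changes $F$, $\mathsf DF$ and $\Xi$ by $O(n^{K_2}\ell^{K_1})$ in every $L^k$, where $K_2$ does not depend on $K_1$. For large fixed $K_1$ the error is negligible. We may thus treat all polynomial statistics as polynomials of bounded degree in $U$.

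*Step 2: polynomial inequalities.* For a polynomial $\Xi$ of degree $K$ in $U$, expansion in products of Legendre polynomials gives

$$\|\mathsf D\Xi\|_2^2\le E\sum_i(1-U_i^2)\|\partial_i\Xi\|_F^2\le K(K+1)\|\Xi\|_2^2.$$

The adjoint of $\mathsf D$ is $\mathsf D^*V=-\sum_i\partial_i\{(1-U_i^2)V_i\}$, with no boundary terms. If $V$ has degree $K$, then $\mathsf D^*V$ has degree at most $K+1$. From $\|\mathsf D^*V\|_2^2=E\langle\mathsf D\mathsf D^*V,V\rangle$ we obtain

$$\|\mathsf D^*V\|_2\le(K+2)\|V\|_2. \tag{A.12}$$

All $L^k$ norms of a polynomial of bounded degree on a cube are equivalent, with constants independent of the dimension (Bourgain, 1991). Applying this conditionally to $\|\mathsf D\Xi\|_F^2$ shows that, for polynomial statistics and $a\ge n^{-1}$,

$$\|\Xi\|_F\prec a\quad\Longrightarrow\quad\|\mathsf D\Xi\|_F\prec a. \tag{A.13}$$

*Step 3: nondegeneracy.* For a marked subject, put $\phi_i=\ell(1-U_i^2)/2$, and let a dot denote differentiation in the failure time. The columns of $\mathsf DS$ are $n^{-1/2}\phi_i\dot\psi_i$, where $\dot\psi_i=-\dot e-r_iD_i$. We claim that

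$$\Gamma_0=E\{\mathsf DS(\mathsf DS)^T\}\quad\text{satisfies}\quad\lambda_{\min}(\Gamma_0)\gtrsim\ell^3. \tag{A.14}$$

Fix a unit vector $v$, and put $x=v^TD(0)$. The function $v^Ta_2(t)v=\min_aE\{w(t)(v^TZ-a)^2\}$ is nonincreasing and has integral one. Hence $E(rx^2)\ge1$, while $E(rx)=0$.

Since $r1_{\mathcal H^c}\le c_1(1+r^2)$, we have $|E(rx1_{\mathcal H})|\lesssim c_1$. For small $c_1$ we also have $E(rx^21_{\mathcal H})\ge1/2$. The Cauchy–Schwarz inequality now gives

$$E[1_{\mathcal H}\{v^T\dot e(0)+rx\}^2]\ge(4Ex^2)^{-1}-O(c_1)\gtrsim1$$

when $c_1$ is small enough. Replacing time $0$ by $t\le\ell$ changes the left side by $O(\ell)$. Integrating against $c_2\phi^2dt$ proves (A.14).

We next show that

$$\|\mathsf DF-\mathsf DS\|\prec\delta_n. \tag{A.15}$$

By (A.13), $\mathsf DR\prec\delta_n^2$. By (A.13) and the weighted version of (A.9), we may add the diagonal to the quadratic sum at the same cost. The derivative of the resulting sum $\frac12n^{-3/2}\sum_{i,j}t_it_jc_{ij}\chi_{ij}$ has $j$th column

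$$-n^{-1/2}\phi_j\big\{r_jD_j(D_j^T\bar\psi)+(\bar\Delta+\mathcal T[\bar\psi])\dot\psi_j\big\}.$$

Here $\bar\psi=n^{-1}\sum_it_ic_{ij}\psi_i$ and $\bar\Delta=n^{-1}\sum_it_ic_{ij}(H_i-I)$ do not depend on $j\in\mathcal J$. As in Lemma 1, the quantities $|\bar\psi|$, $\|\bar\Delta\|$ and $\max_j|D_j^T\bar\psi|$ are $O_\prec(\rho)$. By (A.2), a matrix whose columns are independent regular vectors divided by $\sqrt n$ has norm $O_\prec(1)$. This proves (A.15).

*Step 4: an approximate right inverse.* Let $\Pi=I-\mathsf DF(\mathsf DF)^T\Gamma_0^{-1}$. By (A.2), (A.14) and (A.15), we have $\|\Pi\|\prec\ell^{-3}\delta_n\le n^{-\epsilon_0/2}$. For a large fixed integer $K$, set

$$B=(\mathsf DF)^T\Gamma_0^{-1}\sum_{j<K}\Pi^j.$$

This matrix is a polynomial in $U$ of bounded degree, with $\|B\|\prec\ell^{-3}$ and $(\mathsf DF)B=I-\Pi^K$. Let $B$ and $\Pi$ act on the last index of $\Xi$. The chain rule and integration by parts give

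$$E\langle\nabla^kf(F),\Xi\rangle=E\langle\nabla^{k-1}f(F),\mathsf D^*(B\Xi)\rangle+E\langle\nabla^kf(F),\Pi^K\Xi\rangle.$$

Choosing $K$ makes the last term smaller than any prescribed power of $n$. By (A.12), $\|\mathsf D^*(B\Xi)\|_2\le\ell^{-4}\|\Xi\|_2$, up to an error smaller than every power of $n$. Here exceptional events are handled by Hölder's inequality, since all variables have polynomially bounded moments.

The tensor $\mathsf D^*(B\Xi)$ is again a polynomial in $U$ of bounded degree. Repeat the argument $k$ times, and use $|f|\le1$ and $\ell^{-44}\le n^{\epsilon_0/2}$. ∎

Bessel's inequality for Hermite polynomials gives, for any measurable $f_0$ with $|f_0|\le1$,

$$\|\nabla^kEf_0(x+\sigma G)\|_F\le\sqrt{k!}\,\sigma^{-k}. \tag{A.16}$$

The conclusion of Lemma 2 therefore also holds if $t_i^*=1$ on the first half of the sample and $\Xi$ does not involve those $G_i$.

### Replacing the subjects by Gaussian vectors

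**Lemma 3.** *Uniformly in $f$, we have $|Ef(S+Q+R)-Ef(G)|\prec n^{\epsilon_0/2}\delta_n$.*

*Proof.* Apply Lemma 2 with $k=1$ and $\Xi=R$ along the path $S+Q+t_0R$. This removes $R$ at a cost $O_\prec(n^{\epsilon_0/2}\delta_n^2)$.

Let $F_i$ be (A.11) with $t_0=0$, $t_j=I(j>i)$ and $t_j^*=I(j\le i)$. Then $F_0=S+Q$, and $F_n$ is standard normal. It suffices to prove that

$$|Ef(F_{i-1})-Ef(F_i)|\prec n^{\epsilon_0/2}\delta_n/n. \tag{A.17}$$

Write $F_{i-1}=F^\circ+V_i$ and $F_i=F^\circ+G_i/\sqrt n$, where $F^\circ$ involves neither subject $i$ nor $G_i$, and

$$V_i=n^{-1/2}(\psi_i+y_i),\qquad y_i=n^{-1}\sum_{j>i}c_{ij}\chi_{ij}.$$

Every argument of a derivative of $f$ below has the form (A.11). Lemma 2 applies when $i\le n/2$, and its Gaussian version applies when $i>n/2$. It is thus enough to bound the tensors that multiply these derivatives.

Let $E_i$ integrate out subject $i$. We can write $y_i=-(H_i-I)\bar\psi-(\bar\Delta+\mathcal T[\bar\psi])\psi_i$, where $\bar\psi$ and $\bar\Delta$ are now weighted averages over $j>i$. Hence

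$$E_iV_i=0,\qquad \sup_{|v|=1}(E_i|v^Ty_i|^k)^{1/k}\prec\rho.$$

A star on a random variable will denote a conditionally independent copy. By (A.1),

$$E_i|V_i^TV_i^*|^k\prec(\sqrt d/n)^k. \tag{A.18}$$

Expand $f(F^\circ+V_i)$ and $f(F^\circ+G_i/\sqrt n)$ to order eight, with integral remainders. The remainder tensors have $L^2$ norm $O_\prec(\rho^9)$, and $\rho^9\le\delta_n/n$. The first-order terms vanish. For $3\le k\le8$, (A.18) gives

$$\|E_iV_i^{\otimes k}\|_F=\{E_i(V_i^TV_i^*)^k\}^{1/2}\prec(\sqrt d/n)^{3/2}=\delta_n/n,$$

and the Gaussian moments satisfy the same bound.

The second-order terms require another expansion. We have

$$nE_iV_iV_i^T-I=E_iy_iy_i^T+n^{-1}\sum_{j>i}c_{ij}(\Theta_j+\Theta_j^T),$$

where

$$\Theta_j=E_i(\chi_{ij}\psi_i^T)=-(H_j-I)-\mathcal T[\psi_j]-E_i(H_i\psi_j\psi_i^T).$$

The first matrix has Frobenius norm $O_\prec(\sqrt d\rho^2)=O_\prec(\delta_n^2)$. It remains to show that

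$$|E\langle\nabla^2f(F^\circ),\Theta_j\rangle|\prec n^{\epsilon_0/2}\delta_n. \tag{A.19}$$

The matrix $\Theta_j$ depends only on subject $j$ and has mean zero. We claim that

$$\|\langle\Theta_j,\Theta_j^*\rangle\|_2\lesssim d. \tag{A.20}$$

The square root of the left side is the Schatten 4-norm of the operator $\phi\mapsto E(\phi\Theta_j)$ on $L^2$. It obeys the triangle inequality and does not increase under centering, so we may treat the three parts of $\Theta_j$ separately.

For $H_j$, the bound follows from (A.1), because $0\le\langle H,H^*\rangle\le rr^*\iint\{D(s)^TD^*(t)\}^2ds\,dt$.

Each other part is an integral over $t$ of matrices $E\{ab^T(c^Tx)\}$ evaluated at $x=\psi_j$, with $a,b,c$ regular. For such a matrix, the left side of (A.20) equals

$$\big\|E\{(a^Ta^*)(b^Tb^*)\,c\,c^{*T}\}\big\|_F.$$

If $\|M\|_F=1$, then $\|c^TMc^*\|_2\lesssim1$. Duality, Hölder's inequality and (A.1) bound the last display by $O(d)$. This proves (A.20).

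Now write $F^\circ=F^{\circ\circ}+V_j$, where $F^{\circ\circ}$ omits subject $j$. The new increment $V_j$ has the same form as $V_i$ and satisfies (A.18). Expand $\nabla^2f(F^{\circ\circ}+V_j)$ to order eight. The constant term vanishes because $E\Theta_j=0$. For $1\le k\le8$, (A.18) and (A.20) give

$$\|E_j(\Theta_j\otimes V_j^{\otimes k})\|_F^2=E_j\{\langle\Theta_j,\Theta_j^*\rangle(V_j^TV_j^*)^k\}\prec d(\sqrt d/n)^k\le\delta_n^2.$$

The remainder tensor has order eleven and norm $O_\prec(d\rho^9)$, and $d\rho^9\le\delta_n$. Lemma 2, or its Gaussian version, proves (A.19) and hence (A.17). ∎

### Completion of the proof

For a Borel set $B$, let $B^t$ be its $t$-neighborhood, and take $f(x)=\Pr(x+n^{-2}G\in B^{1/n})$. This function is admissible by (A.16). Since $\Pr(|G|>n)\le d/n^2$, Lemma 3 gives, uniformly in $B$,

$$\Pr(S+Q+R\in B)\le\Pr(G\in B^{2/n})+O(n^{2\epsilon_0/3}\delta_n).$$

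By Strassen's (1965) theorem, there is a coupling in which the two vectors are within $2/n$ except with probability $O(n^{2\epsilon_0/3}\delta_n)$. Together with (A.10), this proves (i).

For convex $B$, the inner and outer $t$-neighborhoods of its boundary have standard Gaussian measure $O(d^{1/4}t)$ (Ball, 1993; Bentkus, 2003). Since $d^{1/4}\rho=\delta_n$, part (ii) follows from (i) with a smaller $\epsilon$. ∎

## Appendix 3: Proofs of Theorem 2 and Corollary 1

**Sparsity.** Lemma 1 gives $v^T\hat u\prec\upsilon_n$ for each deterministic unit vector $v$. In particular,

$$\max_j|\hat\eta^o_j-\eta_{0j}|\prec\upsilon_n. \tag{A.21}$$

The following statements hold with probability tending to one. The closed ball $\mathcal B'$ of radius $n^{-1/2}$ about $\hat u$ lies in $\mathcal B$. On $\mathcal B'$, every active coefficient is within a factor $1+o(1)$ of its true value. The active penalty

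$$\mathcal P=\sum_{\mathcal V}\lambda_j|\beta_j|+\sum_{\mathcal E}\lambda_{jk}\frac{|\alpha_{jk}|}{|\beta_j\beta_k|}$$

is smooth there as a function of $u$, with $|\nabla\mathcal P|\lesssim\xi_n$.

Let $\tilde u$ minimize $L+\mathcal P$ over $\mathcal B'$. Strong convexity of $L$ gives $|\tilde u-\hat u|\lesssim\xi_n=o_p(n^{-1/2})$, so $\tilde u$ is an interior point. Define $\hat\theta$ from $\tilde u$, setting all inactive coordinates to zero.

For an inactive term $z$ in (1), the vector $(Z,z)$ is regular. Let $\partial_zL$ be the derivative of $-l_n/n$ in the coefficient of $z$. Step 1 of Lemma 1, applied to $(Z,z)$, gives

$$\partial_zL(\tilde u)=\partial_zL(0)+\sigma_z^T\tilde u+O_\prec(\rho^2),$$

where $\sigma_z$ is deterministic and $|\sigma_z|\lesssim1$. The first term is a martingale with at most $n$ jumps, each of size $O_\prec(1/n)$, so it is $O_\prec(n^{-1/2})$. The second is $O_\prec(\upsilon_n)$. As $p\le n^K$, a union bound gives $\max_z|\partial_zL(\tilde u)|<\zeta_n/8$ with probability tending to one.

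Let $\eta_b$ collect the inactive coefficients in (1). In a sufficiently small neighborhood of $\hat\theta$, setting $\eta_b$ to zero increases $-l_n/n$ by at most $\zeta_n|\eta_b|_1/8$. In such a neighborhood,

$$|\eta_b|_1\le2\sum_{j\notin\mathcal V}|\beta_j|+4\sum_{j,k\in\mathcal V,\ jk\notin\mathcal E}|\gamma_{jk}\beta_{0j}\beta_{0k}|,$$

because an interaction with an inactive parent contains that parent as a factor, multiplied by a small $\gamma_{jk}$. The inactive penalty therefore dominates the increase. Hence $\hat\theta$ is a local minimizer of $Q_n$, which proves (i).

**Simultaneous normality.** Call a sequence *nearly Gaussian* if it can be coupled with $G$ with error $o_p(d^{-1/4})$. The Gaussian boundary bound shows that $\mathrm d_c$ then tends to zero. This property is preserved by changes that tend to zero in total variation, including deterministic shifts of length $o(1)$. By Theorem 1, both choices of $W$ are nearly Gaussian.

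On the event in (i), $\check\eta=\check\eta^o$. For the penalized estimator, stationarity gives

$$\sqrt n(\tilde u-\hat u)=-\{I+O_\prec(\rho)\}\sqrt n\,\nabla\mathcal P(\tilde u).$$

Under Condition 4(a), this is $o_p(d^{-1/4})$. Under Condition 4(b), each term in the gradient of $\mathcal P$ with respect to $\eta$ equals a deterministic number up to a uniform relative error $o_p(d^{-1/4})$, by (A.21). Since $d^{1/4}\rho=\delta_n$ is polynomially small, the display is then a deterministic vector of length $o(1)$ plus $o_p(d^{-1/4})$. This proves (ii).

**Change of parameterization.** For $x=\sqrt n(\eta-\eta_0)$, put $\Psi(x)=\sqrt nJ(\theta_a-\theta_{a0})$. Define

$$s_j=\frac{x_j}{\sqrt n\,\beta_{0j}},\qquad \omega_{jk}=\frac1{(1+s_j)(1+s_k)}-1.$$

Direct calculation gives

$$\Psi_j(x)=x_j,\qquad \Psi_{jk}(x)=(1+\omega_{jk})x_{jk}+\sqrt n\,\alpha_{0jk}(\omega_{jk}+s_j+s_k).$$

Let $x\sim N(0,\Sigma^{-1})$. With probability $1-O(\kappa_n^2)$, we have $|s_j|\le1/4$ for every parent $j$ of an active interaction. On this event, $|\omega_{jk}|\lesssim|s_j|+|s_k|$ and $|\omega_{jk}+s_j+s_k|\lesssim s_j^2+s_k^2$. Gaussian moment bounds then show that each of

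$$\sum_{\mathcal E}\omega_{jk}^2,\qquad |\Psi(x)-x|^2,\qquad \sup_{|y-x|\le1}\|\nabla\Psi(y)-I\|_F^2$$

has expectation $O(\kappa_n^2)$ on the event.

Given the main-effect coordinates $x_{\mathcal V}$, the remaining coordinates are Gaussian, with covariance eigenvalues bounded above and below. The map $\Psi$ acts on them affinely, with linear part $I+\mathrm{diag}(\omega)$. By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the conditional total variation distance between $\Psi(x)$ and $x$ is at most a constant times

$$\Big(\sum_{\mathcal E}\omega_{jk}^2\Big)^{1/2}+\big|E\{\Psi(x)-x\mid x_{\mathcal V}\}\big|.$$

The unconditional distance is therefore $O(\kappa_n)$. The derivative bound shows that $\Psi$ also preserves coupling errors of order $o_p(d^{-1/4})$. Finally, $\mathcal I^{1/2}=O\Sigma^{1/2}J$ for an orthogonal matrix $O$. Part (iii) follows. ∎

**Proof of Corollary 1.** Conditions 1–3 pass from the full model to the active model. Moreover, $\eta_0^T\Sigma\eta_0\le E(r\log^2r)\lesssim1$, so $|\eta_0|\lesssim1$. Hence $\kappa_n^2\lesssim p^3\log^4n/n\to0$.

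Lemma 1 does not require nonzero coefficients. Thus (A.21), applied to the full model, bounds the coordinatewise initial error by $O_\prec(n^{-1/2}+p^2/n)$.

In case (a), this error is polynomially smaller than $\lambda$, and every nonzero coefficient exceeds $2\lambda$ in absolute value. With probability tending to one, $\xi_n=0$ and $\zeta_n\gtrsim\lambda$. Condition 4(a) follows.

In case (b), the initial error is $O_\prec(n^{-1/2})$. With probability tending to one,

$$\zeta_n\ge n^{\epsilon/2-1/2},\qquad \xi_n\lesssim\lambda p^2\log n=o(n^{-1/2}).$$

The active weights have relative errors $O_\prec(pn^{-1/2})$, which is polynomially smaller than $d^{-1/4}$. The signal requirement in Condition 4(b) holds because $p^{3/2}\le n^{3/8}$. ∎

## Appendix 4: Proof of Theorem 3

The vector $Z^\circ$ is isotropic. By hypercontractivity for polynomials of degree two in independent signs, $\|v^TZ^\circ\|_k\le k|v|$. Hence $Z^\circ$ is regular, and $\|r-1\|_k\to0$ for every $k$.

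Write $T=T_0/r$, where $T_0$ is standard exponential and independent of $X$. Put

$$\widetilde T_0=\min(T_0,1),\qquad M_0=I(T_0\le1)-\widetilde T_0,\qquad \sigma^2=1-e^{-1}.$$

Hölder's inequality gives $\|\Sigma-\sigma^2I\|\to0$ and $\sup_t|e(t)|\to0$. Conditions 1–3 follow. In the norm $\|a\|_*=\sup_{|v|=1}\|v^Ta\|_3$, it also shows that

$$\psi-M_0Z^\circ/\sigma,\qquad D(t)-Z^\circ/\sigma,\qquad w(t)D(t)-I(T_0\ge t)Z^\circ/\sigma \tag{A.22}$$

tend to zero, uniformly in $t$.

For $x\in\mathbb R^d$, let $\mathsf M(x)$ be the symmetric $p\times p$ matrix with zero diagonal and off-diagonal entries $x_{jk}/\sqrt p$. Define

$$\varphi(x)=\operatorname{tr}\{I+\mathsf M(x)\}^4,\qquad \Upsilon[x,y,z]=\operatorname{tr}\{\mathsf M(x)\mathsf M(y)\mathsf M(z)\}.$$

The function $\varphi$ is convex, the tensor $\Upsilon$ is symmetric, and $\varphi(x)-\varphi(-x)=8\Upsilon[x,x,x]$. Counting triangles gives $\|\Upsilon\|_F\lesssim1$ and

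$$\nu:=\sigma^{-3}E\Upsilon[Z^\circ,Z^\circ,Z^\circ]=\sigma^{-3}p^{-3/2}p(p-1)(p-2)\asymp d^{3/4}.$$

The identity $\|E(a\otimes b\otimes c)\|_F^2=E\{(a^Ta^*)(b^Tb^*)(c^Tc^*)\}$ and Hölder's inequality give

$$|E\Upsilon[a,b,c]|\lesssim d^{3/4}\|a\|_*\|b\|_*\|c\|_*. \tag{A.23}$$

**The third moment.** Put $F=S+Q$. Since $\|E\mathsf M(\psi)^2\|\lesssim1$, the matrix Bernstein inequality gives $\|\mathsf M(S)\|\prec1$. Also $\|\mathsf M(Q)\|_F\prec d/\sqrt{np}\asymp\delta_n$. The terms of $\Upsilon[F,F,F]$ containing at least two factors $Q$ are therefore $O_\prec(\delta_n^2)$.

The kernel $\chi_{ij}$ is degenerate, and $\sum_{i<j}c_{ij}\sim n^2/2$ for both estimators. Consequently,

$$\sqrt n\,E\Upsilon[F,F,F]=E\Upsilon[\psi,\psi,\psi]+\{3+o(1)\}E\Upsilon[\psi_1,\psi_2,\chi_{12}]+o(d^{3/4}).$$

From (A.5) and $E\psi\psi^T=I$,

$$E\Upsilon[\psi_1,\psi_2,\chi_{12}]=-2E\int w\,\Upsilon[\psi,D,D]\,dt-E\int w\,\Upsilon[D,D,D]\,dt.$$

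By (A.22) and (A.23),

$$\sqrt n\,E\Upsilon[F,F,F]=\nu\{EM_0^3-6E(M_0\widetilde T_0)-3E\widetilde T_0+o(1)\}.$$

The three expectations are $5/e-2$, $2/e-1$ and $1-1/e$. The expression in braces thus tends to $1-4/e\neq0$, and

$$|E\varphi(F)-E\varphi(-F)|\asymp\delta_n. \tag{A.24}$$

**A separating convex set.** Where $\|\mathsf M(x)\|\prec1$, differentiation gives $|\nabla\varphi(x)|\prec1$ and $\|\nabla^2\varphi(x)\|\prec1/p$. Deleting one subject changes $F$ by an increment of the form $V_i$ in Lemma 3. It therefore changes $\varphi(\pm F)$ by $O_\prec(n^{-1/2}+\rho^2/p)=O_\prec(n^{-1/2})$. By (A.4) and (A.10),

$$\varphi(\pm F)-E\varphi(\pm F)\prec1,\qquad \varphi(\pm W)-\varphi(\pm F)\prec\rho+\delta_n^2.$$

In the stated range of $d$, the last error is smaller than $\delta_n$ by a power of $n$.

Truncate $\varphi(W)$ and $\varphi(-W)$ to the interval of radius $n^{\epsilon/2}$ about $E\varphi(F)$. By (A.24), the truncated variables have means that differ by at least a constant times $\delta_n$. Their distribution functions must therefore differ by at least a constant times $n^{-\epsilon/2}\delta_n$ at some point $t$ of that interval.

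The set $B=\{x:\varphi(x)\le t\}$ is convex, and

$$|\Pr(W\in B)-\Pr(W\in-B)|\gtrsim n^{-\epsilon/2}\delta_n.$$

A symmetric measure gives the same mass to $B$ and $-B$, so one of these two sets proves the theorem. ∎
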